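# HTMuon Revisited: A Short Convergence Proof via Three Scalar Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

HTMuon (Pang et al., 2026) is a variant of Muon that raises the singular values of the momentum to a power $p\in(0,1)$. In this work, we give a short, self-contained proof of its convergence theorem for smooth non-convex objectives. We observe that one quantity, the momentum error plus the scaled step length, controls both the current gradient and the next momentum error. Summing over time reduces the theorem to three scalar inequalities, with no auxiliary sequence, unrolled recursion or geometric series. The proof covers every horizon and gives the stated constants, after two misprints are corrected; we show by example that both corrections are needed. It also shows that the $O(\epsilon^{-4})$ sample complexity holds without any bound on the singular values of the momentum.

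## 1 Introduction

Matrix-based optimizers have become a serious alternative to Adam for training large language models. Muon (Jordan et al., 2024) takes a momentum matrix $U\Sigma V^\top$ and moves along $UV^\top$. Pang et al. (2026) proposed HTMuon, which moves along $U\Sigma^pV^\top$ and so gives less weight to directions with small singular values.

Their main theoretical result (Theorem 6.6) bounds the average squared Schatten-$(1+p)$ norm of the gradient by $O(1/T)$, where $T$ is both the number of steps and the batch size. However, its proof estimates the momentum error separately at each time. This takes an auxiliary sequence and two unrolled recursions, one of them imported from Shen et al. (2025).

The theorem concerns only a sum over time. Motivated by this, we sum first and never solve a recursion. Our contributions are as follows:

- We prove the convergence theorem in four short steps (Appendix A.2), using only textbook inequalities. The proof applies to the algorithm as stated, with zero initial momentum, for every $T\ge1$.
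- The same argument gives a stronger bound that does not assume bounded singular values (Theorem 5.6 and Corollary 5.7).
- For completeness, we also prove the other theorem of Pang et al., on steepest descent, without von Neumann's trace inequality.

## 2 Related Work

**Spectral Power Optimizers.** The closest work is Pang et al. (2026), and we know of no other proof of their convergence theorem. The entrywise analogue of HTMuon is pbSGD (Zhou et al., 2020), which to our knowledge is the origin of this type of adaptive learning rate and $(1+p)$-norm guarantee. Spectral powers are also studied by Qi et al. (2026) and Dong and Sawin (2026). Kovalev (2025), Hübler et al. (2026) and Ma et al. (2026) analyze momentum steepest descent in general or Schatten norms. They use steps of a prescribed length, so their results do not cover the learning rate considered here.

**Momentum Error Analysis.** Analyses of normalized methods and of Muon commonly unroll the momentum error (Cutkosky and Mehta, 2020; Shen et al., 2025; Hübler et al., 2026). A known alternative is the one-step variance recursion of Wang et al. (2017, Lemma 2). Guo et al. (2021) sum it over time to analyze Adam-type methods with small steps and bounded preconditioners. We take the idea of summing a one-step bound from that work, and our Steps 1 and 2 are condensed forms of estimates in Pang et al. What we add is the way the pieces are joined. We leave the square in the recursion unsplit, so that it matches the bound on the gradient, and then solve the resulting scalar system.

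## 3 Motivation for a New Proof

In this section, we recall the algorithm and identify the part of the existing proof that can be removed.

### 3.1 Background on HTMuon

For a matrix with SVD $M=U\Sigma V^\top$, write $\rho(M)=U\Sigma^pV^\top$. The following is Algorithm 7 of Pang et al., with the learning rate from their theorem.

> **Algorithm 1 (Stochastic HTMuon).** Given $W_0\in\mathbb R^{m\times n}$, set $W_1=W_0$ and $M_0=0$. For $t=1,\dots,T$, draw fresh independent samples $\xi_{t,1},\dots,\xi_{t,B}$ and set
> $$G_t=\frac1B\sum_{i=1}^B\nabla f(W_t;\xi_{t,i}),\qquad M_t=\beta M_{t-1}+(1-\beta)G_t,$$
> $$\eta_t=\frac{\langle M_t,\rho(M_t)\rangle}{L\|\rho(M_t)\|_F^2},\qquad W_{t+1}=W_t-\eta_t\,\rho(M_t).$$

Here $L$ is the smoothness constant of $f$, and $\eta_t=0$ if $M_t=0$.

### 3.2 Unrolling the Momentum Is Unnecessary

The existing proof introduces a noiseless momentum sequence $C_t$ and unrolls both $\nabla f(W_t)-C_t$ and $C_t-M_t$. It then squares the resulting bound and sums over $t$.

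This route also leaves three points open:

- The momentum lemma bounds a first moment, but the theorem needs a second moment.
- The lemma takes $M_0=G_0$, but the algorithm takes $M_0=0$.
- The step $\|\nabla f\|^2\le2\|\nabla f-M\|^2+2\|M\|^2$ yields twice the stated coefficient of the initial gap.

Summing first avoids all three.

## 4 Methodology

In this section, we describe the argument. It follows two numbers, the momentum error and the scaled step length:
$$a_t=\|M_t-\nabla f(W_t)\|_F,\qquad b_t=L\|W_{t+1}-W_t\|_F.$$

The learning rate makes $L(W_t-W_{t+1})$ the orthogonal projection of $M_t$ onto the line through $\rho(M_t)$. Hence $f$ decreases by at least $(b_t^2-2a_tb_t)/(2L)$, which bounds the steps in terms of the errors.

The sum $a_t+b_t$ then plays two roles. It bounds the normalized Schatten norm of $\nabla f(W_t)$. It also bounds the distance from $M_t$ to $\nabla f(W_{t+1})$, which is the only error inherited by the next iteration. Each of these three facts gives one scalar inequality when summed over time.

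## 5 Theoretical Analysis

**Notation.** Let $r=\min\{m,n\}$. A matrix $A\in\mathbb R^{m\times n}$ with singular values $\sigma_1,\dots,\sigma_r$ has Schatten norms $\|A\|_k=(\sum_i\sigma_i^k)^{1/k}$ for $k\ge1$. The cases $k=1$ and $k=2$ are written $\|A\|_*$ and $\|A\|_F$. The inner product is $\langle A,C\rangle=\operatorname{Tr}(A^\top C)$.

### 5.1 Steepest Descent in the Schatten-$q$ Norm

**Theorem 5.1** (Pang et al., Theorem 6.1). *Let $1<q<\infty$, $1/p'+1/q=1$, $\delta>0$ and $\widetilde G=U\Sigma V^\top\ne0$. The unique maximizer of $\langle\widetilde G,A\rangle$ subject to $\|A\|_q\le\delta$ is*
$$A^*=\delta\,\|\widetilde G\|_{p'}^{-p'/q}\;U\Sigma^{p'-1}V^\top.$$

The proof is in Appendix A.1. The HTMuon direction corresponds to $p'=1+p$, that is, to $q=(1+p)/p$.

### 5.2 Convergence Analysis

The objective is $f(W)=\mathbb E_\xi[f(W;\xi)]$, with $f^*=\inf f>-\infty$. We write $\Delta=f(W_0)-f^*$. The assumptions are those of Pang et al.

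**Assumption 5.2** (Smoothness). For all $W,W'$, $\ \|\nabla f(W)-\nabla f(W')\|_F\le L\|W-W'\|_F$.

**Assumption 5.3** (Bounded variance). For all $W$, $\ \mathbb E\nabla f(W;\xi)=\nabla f(W)$ and $\mathbb E\|\nabla f(W;\xi)-\nabla f(W)\|_F^2\le\sigma^2$.

**Assumption 5.4** (Bounded singular values). Every singular value of every $M_t$ is at most $l$.

**Definition 5.5.** A random point $W$ is $\epsilon$-stationary in nuclear norm if $\mathbb E\|\nabla f(W)\|_*\le\epsilon$.

**Theorem 5.6** (HTMuon). *Let $T\ge1$, $p\in(0,1)$, $s=\frac{1+p}{1-p}$ and $0<\varepsilon'<1$. Run Algorithm 1 with $B=T$ and $\beta=1/\sqrt T$, and put $\Lambda=\frac{L^2}{T}\sum_{t=1}^T\mathbb E\|W_{t+1}-W_t\|_F^2$. Under Assumptions 5.2 and 5.3,*
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(W_t)\|_{1+p}^2\le\frac{r^{1/s}}{(1-\varepsilon')T}\left[2L\Delta+\frac{4\sigma^2+8\Lambda}{\varepsilon'}\right].\tag{1}$$
*If Assumption 5.4 also holds and $\eta=\max_{1\le t\le T}\eta_t$, then*
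$$\begin{aligned}\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(W_t)\|_{1+p}^2\le{}&\frac{2Lr^{1/s}}{1-\varepsilon'}\left(\frac{1-\varepsilon'}{L}+\frac1{L\varepsilon'}\right)\left[\frac{2\sigma^2}{T}+\frac{4\sigma^2}{T^3}+\frac{4rl^{2p}L^2\,\mathbb E\eta^2}{T}\right]\\&+\frac{2Lr^{1/s}}{1-\varepsilon'}\frac\Delta T.\end{aligned}\tag{2}$$

The proof is in Appendix A.2. Inequality (2) is Theorem 6.6 of Pang et al. We write $\mathbb E\eta^2$ because $\eta$ is random; any deterministic upper bound on $\eta^2$ may replace it.

Their main text prints $2\sigma/T$ for $2\sigma^2/T$, and $l^{2/q}$ where their appendix has $l^{2p}$. Appendix B.1 shows that either misprint makes (2) false. The bound for $\beta=1/\sqrt T$ in their appendix (Theorem A.5) is weaker than (1) and follows from it with no correction.

**Corollary 5.7.** *In the setting of Theorem 5.6, under Assumptions 5.2 and 5.3 alone, every $T\ge64$ satisfies*
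$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(W_t)\|_{1+p}^2\le\frac{8r^{1/s}(L\Delta+4\sigma^2)}{T}.$$
*A uniformly chosen iterate is $\epsilon$-stationary in nuclear norm once $T\ge\max\{64,\ 8r(L\Delta+4\sigma^2)/\epsilon^2\}$. Thus $BT=O(\epsilon^{-4})$ samples suffice.*

## 6 Conclusion

In this work, we reduce the convergence theorem for HTMuon to three scalar inequalities, which come from power means, the descent inequality and one bias–variance decomposition. The reduction removes the momentum lemma from the proof and the bounded singular value assumption from the sample complexity.

## Limitations

Like the original theorem, our results concern exact SVD updates, a learning rate that depends on $L$, large batches and small momentum. They do not cover the Newton–Schulz implementation, and they do not explain the empirical advantage of HTMuon over Muon.

## A Proofs

### A.1 Steepest Descent in the Schatten-$q$ Norm

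This is the classical argument with doubly substochastic weights, and we claim no novelty for it. It is not used in Appendix A.2.

**Proof of Theorem 5.1.** Take SVDs $\widetilde G=\sum_i\sigma_iu_iv_i^\top$ and $A=\sum_j\lambda_jx_jy_j^\top$ with all $\sigma_i,\lambda_j>0$. By Bessel's inequality, the weights $w_{ij}=\frac12\big((u_i^\top x_j)^2+(v_i^\top y_j)^2\big)$ have row and column sums at most $1$. The scalar Hölder inequality gives
$$\begin{aligned}\langle\widetilde G,A\rangle&=\sum_{i,j}\sigma_i\lambda_j(u_i^\top x_j)(v_i^\top y_j)\le\sum_{i,j}w_{ij}\sigma_i\lambda_j\\&\le\Big(\sum_{i,j}w_{ij}\sigma_i^{p'}\Big)^{1/p'}\Big(\sum_{i,j}w_{ij}\lambda_j^q\Big)^{1/q}\le\|\widetilde G\|_{p'}\|A\|_q.\end{aligned}$$
Since $(p'-1)q=p'$, we have $\|A^*\|_q=\delta$ and $\langle\widetilde G,A^*\rangle=\delta\|\widetilde G\|_{p'}$. So $A^*$ is optimal.

Any maximizer has norm $\delta$ and makes all three inequalities tight. The first forces $u_i^\top x_j=v_i^\top y_j$. The second forces $\lambda_j=c\sigma_i^{p'-1}$ whenever $w_{ij}>0$, for one constant $c>0$. The third forces all row and column sums to equal $1$, so $A$ and $\widetilde G$ have the same row and column spaces. Hence $Av_i=c\sigma_i^{p'-1}u_i$ for all $i$, and $A=A^*$. $\square$

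### A.2 Convergence Analysis

We use the standard consequence of Assumption 5.2,
$$f(W')\le f(W)+\langle\nabla f(W),W'-W\rangle+\tfrac L2\|W'-W\|_F^2.\tag{3}$$

**Proof of Theorem 5.6.** Write $g_t=\nabla f(W_t)$ and $D=2L\Delta$. Taking $W=W_1$ and $W'=W_1-g_1/L$ in (3) gives $\|g_1\|_F^2\le D$.

The scaled step $Q_t=L(W_t-W_{t+1})=L\eta_t\rho(M_t)$ is the orthogonal projection of $M_t$ onto the span of $\rho(M_t)$. Set $a_t=\|M_t-g_t\|_F$, $b_t=\|Q_t\|_F$ and
$$X=\Big(\sum_{t=1}^T\mathbb Eb_t^2\Big)^{1/2},\qquad Y=\Big(\sum_{t=1}^T\mathbb Ea_t^2\Big)^{1/2},\qquad Z=X+Y.$$
These are finite, because $b_t\le\|M_t\|_F$ and so $W_t$ and $M_t$ have finite second moments by induction. By Cauchy–Schwarz, $\sum_t\mathbb E[a_tb_t]\le XY$, and hence $\sum_t\mathbb E(a_t+b_t)^2\le Z^2$.

*Step 1: the gradients.* The power mean $\mu_k(A)=(\frac1r\sum_i\sigma_i^k)^{1/k}$ is nondecreasing in $k>0$. Consider the norm $|A|=\sqrt r\,\mu_{1+p}(A)$, which satisfies $\|A\|_{1+p}^2=r^{1/s}|A|^2$. Since $2p\le1+p\le2$, we have, for $M_t\neq0$,
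$$|A|\le\|A\|_F,\qquad b_t=\frac{\langle M_t,\rho(M_t)\rangle}{\|\rho(M_t)\|_F}=\sqrt r\,\frac{\mu_{1+p}(M_t)^{1+p}}{\mu_{2p}(M_t)^p}\ge|M_t|.$$
The bound $b_t\ge|M_t|$ is trivial if $M_t=0$. Thus $|g_t|\le a_t+b_t$, and
$$\sum_{t=1}^T\mathbb E\|g_t\|_{1+p}^2\le r^{1/s}Z^2.\tag{I}$$

*Step 2: the steps.* Since $Q_t$ is a projection of $M_t$, we have $\langle M_t,Q_t\rangle=b_t^2$. So (3) gives
$$2L\big(f(W_t)-f(W_{t+1})\big)\ge2\langle g_t,Q_t\rangle-b_t^2\ge b_t^2-2a_tb_t.$$
Summing over $t$ and taking expectations,
$$X^2\le D+2XY.\tag{II}$$

*Step 3: the errors.* We have $M_t-g_t=\beta(M_{t-1}-g_t)+(1-\beta)(G_t-g_t)$. Given the earlier batches, the first term is fixed and the second has mean zero. Therefore
$$\mathbb Ea_t^2\le\beta^2\,\mathbb E\|M_{t-1}-g_t\|_F^2+(1-\beta)^2\sigma^2/B.\tag{4}$$
For $t\ge2$, smoothness gives $\|M_{t-1}-g_t\|_F\le a_{t-1}+b_{t-1}$. For $t=1$, this norm is $\|g_1\|_F\le\sqrt D$. Summing with $\beta^2=1/B=1/T$,
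$$Y^2\le\sigma^2+(Z^2+D)/T.\tag{III}$$

*Step 4: solving the inequalities.* If $T=1$, then (1) follows from $|g_1|^2\le D$. Let $T\ge2$, and put
$$P=\sqrt{(Z^2+D)/2},\qquad h(x)=\sqrt{\sigma^2+2x^2/T}.$$
By (II), $2X^2\le Z^2+D$, so $X\le P$. By (III), $Y\le h(P)$. The function $h$ is $1$-Lipschitz because $T\ge2$, so
$$Z\le X+h(P)\le P+h(X).$$
Multiply by $4Z$ and use $4ZP\le2Z^2+2P^2=3Z^2+D$. This gives
$$Z^2\le D+4Zh(X)\le D+\varepsilon'Z^2+4h(X)^2/\varepsilon'.\tag{5}$$
Since $h(X)^2=\sigma^2+2\Lambda$, inequalities (5) and (I) prove (1).

Under Assumption 5.4, $b_t^2=L^2\eta_t^2\|\rho(M_t)\|_F^2\le rl^{2p}L^2\eta^2$, so $\Lambda\le rl^{2p}L^2\,\mathbb E\eta^2$. Substituting into (1) gives (2), even with the nonnegative terms $(1-\varepsilon')/L$ and $4\sigma^2/T^3$ deleted. $\square$

**Proof of Corollary 5.7.** With $\varepsilon'=\frac12$, inequality (5) gives $Z^2\le2D+16\sigma^2+32X^2/T$. For $T\ge64$ the last term is at most $Z^2/2$, so $Z^2\le8L\Delta+32\sigma^2$. Now apply (I). For the second claim, $\|A\|_*=r\mu_1(A)\le\sqrt r\,|A|$ gives $\frac1T\sum_t\mathbb E\|g_t\|_*^2\le rZ^2/T\le\epsilon^2$, and Jensen's inequality completes the proof. $\square$

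## B More Details on the Original Statement

Nothing in this section is needed for the proofs above.

### B.1 The Two Corrections Are Necessary

Take $m=n=1$, $f(w)=w^2/2$, $L=1$ and $\nabla f(w;\xi)=w+\sigma\xi$, where $\xi$ is a uniform random sign. Then $\eta_t=|M_t|^{1-p}$ and $M_t=W_t-W_{t+1}$. Writing $\bar\xi_t$ for the batch mean,
$$W_{t+1}=2\beta W_t-\beta W_{t-1}-(1-\beta)\sigma\bar\xi_t.\tag{6}$$
In both examples we multiply (2) by $T$.

**The exponent of $l$.** Let $\sigma=0$, $W_0=\lambda>0$ and $T\ge2$. Since $W_2=\beta\lambda$, the left side is at least $(1+1/T)\lambda^2$. The trajectory is linear in $\lambda$, so $l=\max_t|M_t|$ is proportional to $\lambda$ and $\eta=l^{1-p}$.

For $q=(1+p)/p$ we have $2/q<2p$. With $l^{2/q}$ in place of $l^{2p}$, the right side is therefore $\lambda^2/(1-\varepsilon')+o(\lambda^2)$ as $\lambda\to\infty$. The inequality fails for small $\varepsilon'$ and large $\lambda$.

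**The power of $\sigma$.** Let $W_0=0$, $\varepsilon'=\frac12$ and $T\to\infty$. By (6), $\mathbb EW_{t+1}^2\ge(1-\beta)^2\sigma^2/T$, so the left side is at least $(1-o(1))\sigma^2$.

Put $N=\max_t|\bar\xi_t|\le1$. For $T\ge36$, induction in (6) gives $|W_t|\le2\sigma N$, so $|M_t|\le4\sigma N$ and we may take $l=4\sigma$. Since $\mathbb EN^4\le T\,\mathbb E\bar\xi_1^4\le3/T$, we get $\mathbb E\eta^2\to0$. With $2\sigma$ in place of $2\sigma^2$, the right side tends to $20\sigma$. The inequality fails for $\sigma>20$ and large $T$.

### B.2 Other Initializations and Momentum Parameters

**Warm start.** The momentum lemma of Pang et al. takes $M_0=G_0$, a batch gradient at $W_0$. With this change to Algorithm 1, Steps 1 and 2 are unaffected, and summing (4) gives
$$Y^2\le\beta^2\big(Z^2+\sigma^2/B\big)+T(1-\beta)^2\sigma^2/B.\tag{7}$$
For $\beta^2=1/B=1/T$ this implies (III), because $\beta^4+(1-\beta)^2\le1$. If instead one starts from $M_1=G_1$, then $\mathbb Ea_1^2\le\sigma^2/T$ and (III) again holds. So Theorem 5.6 and Corollary 5.7 hold under both conventions.

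**General $\beta$.** Theorem A.5 of Pang et al. also records a bound for general $\beta\in[0,1)$, derived there from $M_0=G_0$. For that initialization, insert Young's inequality
$$\beta^2Z^2\le\frac{1+\beta^2}{2}Y^2+\frac{\beta^2(1+\beta^2)}{1-\beta^2}X^2$$
into (7) and use $1+\beta^2\le(1+\beta)^2$. This gives
$$\frac{Y^2}{T}\le\frac{2(1-\beta)\sigma^2}{B(1+\beta)}+\frac{2\beta^2\sigma^2}{(1-\beta^2)BT}+\frac{2\beta^2\Lambda}{(1-\beta)^2}.$$
Step 2, together with $2XY\le\varepsilon'X^2+Y^2/\varepsilon'$, gives
$$Z^2\le2X^2+2Y^2\le\frac{4L\,\mathbb E[f(W_0)-f(W_{T+1})]}{1-\varepsilon'}+2\Big(1+\frac1{\varepsilon'(1-\varepsilon')}\Big)Y^2.$$
Combining these with (I) and $\Lambda\le rl^{2p}L^2\,\mathbb E\eta^2$ yields their bound, with $\sigma^2$ in the first noise term and with $W_{T+1}$ denoting the iterate after $T$ steps.
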